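\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}

\title{Certifying convergence of a log-concave Langevin diffusion\\ from one sample path: the $d^{1/4}$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we observe one path of the Langevin diffusion on $\R^d$. The target is smooth and log-concave but otherwise unknown, and the starting point is arbitrary. We give a test, computed from the path alone, which certifies at a prescribed confidence level that the diffusion has converged. When the test passes, it yields a data-dependent Dvoretzky--Kiefer--Wolfowitz band for any observable. No \emph{a priori} convergence bound or warm start is needed.

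At a fixed confidence level, the test passes with high probability once the path is longer than a constant times the actual mixing time plus $d^{1/4}\log^4(2d)$ actual relaxation times. The exponent $1/4$ is optimal. For the standard Gaussian target, which mixes in time $O(\log d)$, no valid procedure that sees only the path can certify convergence, or give a narrow band for a single coordinate, in time $o(d^{1/4})$.
\end{abstract}

\section{Introduction} \label{sec:intro}

We ask how much the output of a Markov chain Monte Carlo run can prove about its own accuracy. Let $(X_t)$ be a Markov process with stationary distribution $\pi$, and let $\theta$ be a real-valued observable. A DKW inequality bounds, with high probability, the uniform distance between the empirical CDF of $\theta$ along the path and its CDF under $\pi$.

Jerison \cite{J26} proves a DKW inequality for regenerative chains whose leading term is computed from the sample path. An \emph{a priori} convergence bound remains in a lower-order term. It cannot be dropped, because the target may have a mode that the path has not visited. He asks which verifiable conditions would give better bounds, and what information a path carries besides its regenerations.

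We answer both questions for the Langevin diffusion
\begin{equation} \label{eq:sde}
dX_t = -\nabla V(X_t)\,dt + \sqrt2\,dB_t, \qquad \pi(dx) = e^{-V(x)}\,dx .
\end{equation}
Call $V:\R^d\to\R$ \emph{admissible} if it is convex and smooth, $\pi$ is a probability measure, and each derivative of $V$ of order at least two is bounded. The derivative bounds serve only to justify calculations and enter none of our estimates. Let $\tau$ be the relaxation time, that is, the least constant with $\Var_\pi(f)\le\tau\,\pi(|\nabla f|^2)$ for all smooth $f$. Let $\Sigma$ be the covariance matrix of $\pi$. Its eigenvalues are at most $\tau$, so
\[
\tau_* := \tau + \sqrt{\tau\|\Sigma\|_{\HS}} \;\le\; 2d^{1/4}\tau .
\]
The observer sees the path and knows none of $V,\tau,\Sigma$.

Here is the test. Fix a time $n>0$ and a level $\delta\in(0,1/2]$. With $C_0$ a universal constant, set
\[
\Lambda=\log(2d/\delta),\qquad M=\lceil C_0\,\delta^{-4}\Lambda^3\rceil,\qquad \ell=n/M .
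\]
Cut $[n,2n]$ into $M$ windows of length $\ell$, and let $A_0,\dots,A_{M-1}\in\R^d$ be the averages of $X_t$ over these windows. For $0\le j\le M-5$, put
\[
S_j=\langle A_{j+1}-A_j,\;A_{j+4}-A_{j+3}\rangle .
\]
The path \emph{passes} if
\begin{equation} \label{eq:test}
\max_j|S_j|\le10^{-7}\ell
\qquad\text{and}\qquad
\sup_{s,t\in[n,2n]}|X_s-X_t|\le R:=12\sqrt{dn/\delta}.
\end{equation}

\begin{theorem} \label{thm:main}
There are universal constants $C_0,C$ such that the following holds for every dimension $d$, every admissible $V$, every initial distribution, and all $n>0$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $\tau>n$, then $\Prob(\mathrm{pass})\le\delta$. Whatever the value of $\tau$, every measurable set $\A$ of paths satisfies
\[
\Prob\big(\mathrm{pass}\text{ and }(X_{2n+t})_{t\ge0}\in\A\big)\le\Prob_\pi(\A)+\delta ,
\]
where $\Prob_\pi$ is the law of the stationary diffusion.

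\item[(ii)] Fix a measurable $\theta:\R^d\to\R$ and an integer $K\ge2$. Starting at time $2n$, take $K$ consecutive batches of length $2n\log K$. Let $\hat F_k(y)$ be the fraction of the $k$-th batch during which $\theta(X_t)\le y$, and put
\[
\hat F=\frac1K\sum_{k=1}^K\hat F_k,\qquad
\hat\sigma^2=\sup_y\frac1K\sum_{k=1}^K\big(\hat F_k(y)-\hat F(y)\big)^2 .
\]
With probability at least $1-2\delta$, either the path does not pass or
\begin{equation} \label{eq:dkw}
\sup_{y\in\R}\big|\hat F(y)-\pi(\theta\le y)\big|
\le C\hat\sigma\sqrt{\frac{\log(K/\delta)}K}+C\,\frac{\log(K/\delta)}K .
\end{equation}

\item[(iii)] If the law of $X_n$ is within $\delta/2$ of $\pi$ in total variation and $n\ge C\delta^{-6}\Lambda^4\tau_*$, then $\Prob(\mathrm{pass})\ge1-\delta$.
\end{enumerate}
\end{theorem}

\subsection{Size of the bound}

Parts (i) and (ii) hold for every $n$, so a poor choice of $n$ does not affect validity. By part (iii), at fixed $\delta$ it is enough to take $n$ of order
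\[
t_{\mathrm{mix}}+d^{1/4}\log^4(2d)\,\tau ,
\]
where $t_{\mathrm{mix}}$ is the time needed to come within $\delta/2$ of $\pi$ from the actual starting distribution. If $\|\Sigma\|_{\HS}=O(\tau)$, the factor $d^{1/4}$ disappears.

Let $m=2Kn\log K$ be the length of the run used for estimation. The first term of \eqref{eq:dkw} is the largest batch means standard error, multiplied by $C\sqrt{\log(K/\delta)}$. The second term is $n/m$ up to logarithms. This is the shape of the bound in \cite{J26}, with the \emph{a priori} time scale replaced by one that the path has certified.

\subsection{Free directions}

The test compares a signal with noise. Suppose the diffusion moves like a Brownian motion in some direction. That direction contributes a term of size $\ell$ to $S_j$. A direction that has relaxed contributes a term of size at most about $\tau^2/\ell$, with a random sign, and $d$ such terms add up to about $\sqrt d\,\tau^2/\ell$. The signal wins when $\ell\gg d^{1/4}\tau$.

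The difficulty is to show that the signal is always present before convergence. A slow mode need not be a linear function. Even if the process has a slow direction at each instant, that direction might turn so quickly that it disappears from the window averages. Moreover, the starting point is arbitrary, so we cannot appeal to the spectral theory of the stationary process.

The main step, Lemma \ref{lem:free}, excludes this behavior with dimension-free constants. Let $w_t$ be the gradient of the log-density of $X_t$ with respect to $\pi$. While the mean square of $w_t(X_t)$ is nearly constant, convexity forces $w_t$ to be close to one fixed Lipschitz vector field. Time reversal then shows that the vector $w_t(X_t)$ hardly turns along the path. So the process moves freely in a straight direction, which may depend on the current state.

\subsection{Earlier work}

Without structural assumptions, stationarity cannot be detected from finite simulation output \cite{AGT92}. Matsui Smola \cite{MS26} proves a related impossibility for finite lists of diagnostics. Empirical concentration inequalities for Markov chains, such as those of Wintenberger \cite{W17} and Jerison \cite{J26}, follow the pattern of Maurer and Pontil \cite{MP09} and take a quantitative convergence hypothesis as input.

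The closest earlier result is that of Hsu, Kontorovich, Levin, Peres, Szepesv\'ari and Wolfer \cite{H19}. They give a fully empirical confidence interval for the relaxation time of a finite reversible chain from a single path. Their path must be long enough to visit every state, which for a grid in $\R^d$ takes time exponential in $d$. Theorem \ref{thm:main} treats the same kind of observation on a continuous space, at a cost of $d^{1/4}$ times logarithms.

Coupling diagnostics \cite{J96,BJV19,SRB} use more than the path: they simulate further, dependent copies of the chain. The lower bound below does not apply to them. Under nonnegative curvature, E.~Milman \cite{M09,M11} shows that weak concentration implies a spectral gap, and we use his theorem. Lower bounds on the displacement of a chain before its relaxation time appear in Lee and Peres \cite{LP13} for transitive chains; M\"unch and Salez \cite{MS23} prove related escape estimates for nonnegatively curved chains. Inner products of separate parts of a sample are a standard device in high-dimensional testing \cite{CQ10}.

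\subsection{Sharpness} \label{sec:sharp}

Start the diffusion at $X_0=0$. Let $\Prob_0$ be its law for the standard Gaussian target, for which $\tau=1$ and the mixing time is $O(\log 2d)$. For a unit vector $u$ and $\gamma\in(0,1)$, let $\Prob_{u,\gamma}$ be its law for the centered Gaussian target with variance $1/\gamma$ along $u$ and variance $1$ in the orthogonal directions. This target has $\tau=1/\gamma$.

\begin{theorem} \label{thm:lower}
Let $du$ be the uniform distribution on the unit sphere. For every $\gamma\in(0,1)$ and every event $\A$ determined by the path on $[0,n]$,
\[
\left|\int\Prob_{u,\gamma}(\A)\,du-\Prob_0(\A)\right|\le\frac{(n+1)^2}{2\sqrt d}.
\]
\end{theorem}

\begin{proof}
Let $Y^\gamma$ solve $dY=-\gamma Y\,dt+\sqrt2\,dB$ in one dimension on $[0,n]$, with $Y_0=0$. Its Cameron--Martin norm is given by
\[
|f|_\gamma^2=\frac12\int_0^n(f'+\gamma f)^2=\frac12\int_0^n\big((f')^2+\gamma^2f^2\big)+\frac\gamma2f(n)^2 .
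\]
The quadratic form $Q(f)=\frac{1-\gamma^2}2\int_0^nf^2+\frac{1-\gamma}2f(n)^2$ is nonnegative and equals $|f|_1^2-|f|_\gamma^2$. Its trace with respect to $|\cdot|_\gamma$ is $\E Q(Y^\gamma)\le n^2/2+n$. Take an orthonormal basis $(f_i)$ for $|\cdot|_\gamma$ that diagonalizes $Q$, with eigenvalues $\lambda_i$. With independent standard normals $\zeta_i,\zeta_i'$, the processes $Y^\gamma$ and $Y^1$ have the laws of $\sum\zeta_if_i$ and $\sum\zeta_if_i/\sqrt{1+\lambda_i}$. Hence $Y^\gamma$ has the law of $Y^1+g$, where
\[
g=\sum_i\zeta_i'\sqrt{\frac{\lambda_i}{1+\lambda_i}}\,f_i
\]
is independent of $Y^1$, and $\E|g|_1^2=\sum\lambda_i\le(n+1)^2/2$.

So $\Prob_{u,\gamma}$ is the law of $X+gu$, with $X\sim\Prob_0$ independent of $g$. We now use the second moment method \cite{IS03}. Condition on $g$ and put $\rho=|g|_1^2$. By the Cameron--Martin formula, the $\chi^2$ divergence of the mixture over $u$ from $\Prob_0$ is
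\[
\iint e^{\rho\langle u,u'\rangle}\,du\,du'-1\le e^{\rho^2/(2d)}-1 .
\]
The total variation distance is therefore at most $\rho/\sqrt d$. Average over $g$.
\end{proof}

Suppose that $n=o(d^{1/4})$. A test that accepts the standard Gaussian with probability $p$ must accept, with probability at least $p-o(1)$, some target whose relaxation time is as large as we please. Thus the exponent $1/4$ in Theorem \ref{thm:main} cannot be lowered.

The same threshold holds for confidence bands. Take $\theta(x)=x_1$, and consider a band with coverage $0.9$ for all the targets above. As $\gamma\to0$, the target probability of $\{x_1\le1\}$ tends to $1/2$ for almost every $u$. By Theorem \ref{thm:lower}, the lower end of the band at $y=1$ is below $0.505$ with $\Prob_0$-probability at least $0.9-o(1)$. The upper end exceeds $0.84$ with $\Prob_0$-probability at least $0.9$. So under $\Prob_0$, the band has width at least $1/3$ with probability at least $0.8-o(1)$.

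\subsection{Discussion}

Theorems \ref{thm:main} and \ref{thm:lower} determine, up to logarithms and at fixed confidence, the worst-case cost of certifying convergence from the path alone. Convexity removes the need for an \emph{a priori} bound, yet certification can take polynomially longer than convergence itself.

Three limitations should be stated. The results concern the continuous-time diffusion, and we do not prove them for its discretizations or for Metropolis chains. The constants can be extracted from the proof but are too large for practical use. Finally, we have not optimized the powers of $\delta$ and $\log d$.

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

The lemmas in this section are proved in Section \ref{sec:lemmas}. The letters $c,C$ denote positive universal constants, which do not depend on $C_0$ except in part (iii). For a random vector $\xi$, write $\|\xi\|=(\E|\xi|^2)^{1/2}$.

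Let $P_s$ be the semigroup of \eqref{eq:sde}. Fix a starting point $x$, and for $s>0$ set
\[
\mu_s=P_s(x,\cdot),\qquad h_s=\frac{d\mu_s}{d\pi},\qquad w_s=\nabla\log h_s,\qquad I_s=\|w_s(X_s)\|^2 .
\]
Thus $I_s$ is the relative Fisher information. Let $J_{a,b}$ be the derivative of $X_b$ with respect to $X_a$. It is the functional of the path defined by $J_{a,a}=\mathrm{Id}$ and $\partial_bJ_{a,b}=-\nabla^2V(X_b)J_{a,b}$. By convexity, its operator norm is at most $1$.

We use four standard facts.
\begin{enumerate}
\item[(F1)] Add an adapted drift $v_s$ to \eqref{eq:sde}, keeping the starting point and the Brownian motion. By convexity, the solution at time $t$ moves by at most $\int_0^t|v_s|\,ds$. By Girsanov's theorem and Pinsker's inequality, the law of the path moves by at most $(\frac18\E\int|v_s|^2ds)^{1/2}$ in total variation.

\item[(F2)] The local Poincar\'e inequalities \cite[Section 4.7]{BGL14} state that
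\[
2s|\nabla P_sf|^2\le P_s(f^2)-(P_sf)^2\le2sP_s(|\nabla f|^2).
\]
The first inequality holds for all bounded measurable $f$.

\item[(F3)] For $b>0$, the reversed path $\hat X_r=X_{b-r}$, $0\le r<b$, solves \eqref{eq:sde} with the added drift $2w_{b-r}(\hat X_r)$. It is driven by a Brownian motion $\hat B$ independent of $X_b$ \cite{HP86}. For the stationary diffusion there is no added drift.

\item[(F4)] For $0<a<b$, entropy dissipation and the HWI inequality \cite[Chapter 20]{V09} give
\[
\int_a^bI_s\,ds=\KL(\mu_a\,|\,\pi)-\KL(\mu_b\,|\,\pi)\le\sqrt{I_a}\;\W_2(\mu_a,\mu_b),
\]
where $\W_2$ is the quadratic Wasserstein distance. Also, $(\mu_s)$ solves the continuity equation with velocity $-w_s$. Hence there is a process $(Z_s)_{a\le s\le b}$ with $Z_s\sim\mu_s$ and $\dot Z_s=-w_s(Z_s)$ \cite[Theorem 8.2.1]{AGS08}.
\end{enumerate}

We begin with a pathwise form of the Bakry--\'Emery calculation, in the manner of Fontbona and Jourdain \cite{FJ16}. It shows in particular that $I_s$ is nonincreasing.

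\begin{lemma} \label{lem:dissipation}
For $0<a<b$,
\[
\|J_{a,b}\,w_a(X_a)-w_b(X_b)\|^2\le2\int_a^b\E\|\nabla w_s(X_s)\|_{\HS}^2\,ds\le I_a-I_b<\infty .
\]
\end{lemma}

The next two lemmas show that $I_s$ cannot be very large unless the path travels far, and cannot be very small unless the diffusion has converged.

\begin{lemma} \label{lem:speed}
If $\|X_s-x\|\le D$ for all $s\le T$, then $I_s\le64D^2/s^2$ for all $0<s\le T$.
\end{lemma}

\begin{lemma} \label{lem:converged}
For every $T>0$, we have $\|\mu_T-\pi\|_{\TV}\le C(TI_T)^{1/3}$. If $\|\mu_T-\pi\|_{\TV}\le1/8$, then $\tau\le CT$.
\end{lemma}

Between these extremes there must be an interval on which $I_s$ is nearly constant. On part of such an interval, $w_s$ is close to a Lipschitz field that does not depend on time.

\begin{lemma} \label{lem:lipschitz}
Let $a,\Delta>0$ and $\kappa\in(0,1/2)$. Suppose that $I_{a+2\Delta}\ge(1-\kappa^3)I_a$. Then there is a map $G:\R^d\to\R^d$ with Lipschitz constant at most $1/\Delta$ such that
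\[
\int_{a+\Delta-\kappa\Delta}^{a+\Delta+\kappa\Delta}\|w_s(X_s)-G(X_s)\|^2\,ds\le152\,\kappa^3\Delta I_a .
\]
\end{lemma}

Call a state $y$ \emph{free} if there is a unit vector $u$ such that
\begin{equation} \label{eq:free}
\frac1{6\ell}\int_0^{6\ell}\E_y|J_{0,r}u-u|^2\,dr\le1200^{-2}.
\end{equation}
In words, a small displacement in direction $u$ neither shrinks nor turns during six windows.

\begin{lemma} \label{lem:free}
There is a universal $\kappa\in(0,1/2)$ with the following property. Let $\Delta=6\ell/\kappa$, and suppose that $I_{a+2\Delta}\ge(1-\kappa^3)I_a$ for some $a>0$. Then for some $s\in[a,a+\Delta]$,
\[
\Prob_x(X_s\text{ is free})\ge c\min\Big(1,\frac{\Delta^2I_a}{a+\Delta}\Big).
\]
\end{lemma}

The test detects a free state, whatever happens in the other directions.

\begin{lemma} \label{lem:alarm}
Start the diffusion at a free state. Let $A_0,\dots,A_4$ be its averages over any five consecutive intervals of length $\ell$ contained in $[0,6\ell]$. Then
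\[
\Prob\big(|\langle A_1-A_0,A_4-A_3\rangle|>10^{-7}\ell\big)\ge1/6 .
\]
\end{lemma}

\paragraph{Proof of part (i).}
Put $q=\lfloor C_0^{1/4}\Lambda\rfloor$ and $T=q\ell$. Call $x$ \emph{good} if $\|P_T(x,\cdot)-\pi\|_{\TV}\le\delta/8$. Say that a block of $q$ consecutive windows \emph{raises an alarm} if one of the conditions \eqref{eq:test} fails within that block. We claim that if $C_0$ is large enough and $x$ is not good, then
\begin{equation} \label{eq:block}
\Prob_x\big([0,T]\text{ raises an alarm}\big)\ge p:=c\,\delta^3/q^2 .
\end{equation}

Suppose first that $\|X_s-x\|>3R$ for some $s\le T$. By (F2), $\|X_s-\E X_s\|^2\le2dT\le R^2/2$. Hence $|\E X_s-x|>2R$, and Chebyshev's inequality gives $|X_s-x|>R$ with probability at least $1/2$. This proves \eqref{eq:block} in this case.

Otherwise, Lemmas \ref{lem:speed} and \ref{lem:converged} give
\[
TI_{T/4}\le CR^2/T\le CdM/\delta,\qquad TI_T\ge c\,\delta^3 .
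\]
Therefore $\log(I_{T/4}/I_T)\le C(\Lambda+\log C_0)$. Take $\kappa$ and $\Delta$ from Lemma \ref{lem:free}. The interval $[T/4,T/2]$ contains $\lfloor\kappa q/48\rfloor$ consecutive intervals of length $2\Delta$. For large $C_0$, the function $I_s$ cannot fall by the factor $1-\kappa^3$ on all of them. So Lemma \ref{lem:free} applies to one of them, with $I_a\ge I_T\ge c\delta^3/T$. It gives a time $s$ with $s+6\ell\le T$ at which $X_s$ is free with probability at least $c\min(1,\delta^3\Delta^2/T^2)\ge c\delta^3/q^2$. The interval $[s,s+6\ell]$ contains five consecutive windows. Lemma \ref{lem:alarm} and the Markov property now prove \eqref{eq:block}.

The interval $[n,2n]$ contains $N=\lfloor M/q\rfloor$ consecutive blocks, starting at the times $n+iT$ for $0\le i<N$. Since $Np\ge cC_0^{1/4}/\delta$, we have $(1-p)^N\le\delta/2$ for large $C_0$. By the Markov property,
\begin{equation} \label{eq:nogood}
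\Prob(\text{pass, and no block starts at a good state})\le\delta/2 .
\end{equation}
If some block starts at a good state, condition on the path up to the start of the first such block. At least time $T$ remains before time $2n$. Distance to $\pi$ is nonincreasing in time, so the conditional law of $(X_{2n+t})_{t\ge0}$ is within $\delta/8$ of $\Prob_\pi$. Together with \eqref{eq:nogood}, this proves the second statement of (i).

Finally, if any good state exists, then Lemma \ref{lem:converged} gives $\tau\le CT\le CC_0^{-3/4}n\le n$. So if $\tau>n$ there are no good states, and \eqref{eq:nogood} proves the first statement.

\paragraph{Proof of part (ii).}
We need an empirical Bernstein inequality for the stationary diffusion.

\begin{lemma} \label{lem:batch}
If $\tau\le n$ and $X_{2n}\sim\pi$, then \eqref{eq:dkw} holds with probability at least $1-\delta$.
\end{lemma}

If $\tau>n$, the path passes with probability at most $\delta$. If $\tau\le n$, apply (i) with $\A$ the set of paths on which \eqref{eq:dkw} fails, and use Lemma \ref{lem:batch}.

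\paragraph{Proof of part (iii).}
At a cost of $\delta/2$ in probability, we may assume that $X_n\sim\pi$.

\begin{lemma} \label{lem:stationary}
If $X_n\sim\pi$, then
\[
\E S_j^2\le\frac{64\tau^2\|\Sigma\|_{\HS}^2}{\ell^2}+80d^2\tau^2e^{-\ell/\tau},
\qquad
\E\sup_{s,t\in[n,2n]}|X_s-X_t|^2\le32dn .
\]
\end{lemma}

By Markov's inequality, the second condition in \eqref{eq:test} fails with probability at most $\delta/4$. The hypothesis on $n$ gives $\ell\ge C_1\delta^{-2}\Lambda\tau_*$, where $C_1$ can be made as large as we wish by increasing the constant in (iii). So the first condition fails with probability at most
\[
CM\big(\tau_*^4/\ell^4+d^2e^{-\ell/\tau}\big)\le CM\big(C_1^{-4}\delta^8\Lambda^{-4}+d^2e^{-C_1\Lambda}\big)\le\delta/4 .
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\section{Proofs of lemmas} \label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dissipation}]
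Let $\mathcal L$ be the generator of \eqref{eq:sde} and let $H=\nabla^2V$. Since $\partial_sh_s=\mathcal Lh_s$,
\[
\partial_sw_s=\mathcal Lw_s-Hw_s+2(\nabla w_s)w_s .
\]
Put $Y_r=w_{b-r}(\hat X_r)$ for $0\le r\le b-a$. By (F3) and It\^o's formula,
\begin{equation} \label{eq:ito}
dY_r=H(\hat X_r)Y_r\,dr+\sqrt2\,\nabla w_{b-r}(\hat X_r)\,d\hat B_r .
\end{equation}

We check that $\sup_r|Y_r|$ is square integrable. Two-sided Gaussian bounds on the transition density \cite{DM10} show that $|\log h_s(y)|$ grows at most quadratically in $y$, uniformly for $s\in[a/2,b]$. The reverse logarithmic Sobolev inequality \cite[Section 5.5]{BGL14}, applied to $h_s=P_{s-a/2}h_{a/2}$, gives
\[
\tfrac a2|w_s(X_s)|^2\le\E[\log h_{a/2}(X_{a/2})\mid X_s]-\log h_s(X_s),\qquad a\le s\le b .
\]
The first term on the right is a reverse martingale bounded in $L^2$. Thus both terms have integrable suprema. Since $H$ is bounded, the stochastic integral in \eqref{eq:ito} is an $L^2$ martingale.

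It\^o's formula for $|Y_r|^2$ now gives
\[
I_a-I_b=2\int_a^b\E\big[\langle w_s,Hw_s\rangle(X_s)+\|\nabla w_s(X_s)\|_{\HS}^2\big]\,ds .
\]
As $H$ is positive semidefinite, the second inequality follows. Next, $\partial_rJ_{b-r,b}=-J_{b-r,b}H(\hat X_r)$, so
\[
d(J_{b-r,b}Y_r)=\sqrt2\,J_{b-r,b}\nabla w_{b-r}(\hat X_r)\,d\hat B_r .
\]
It\^o's isometry gives the first inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:speed}]
Fix $a\in(0,T)$, and let $S=\sup_{a<s\le T}(s-a)^2I_s$, which is finite. For $s\in(a,T]$, put $a'=(a+s)/2$. We have $\W_2(\mu_{a'},\mu_s)\le2D$. By (F4) and the monotonicity of $I$,
\[
\frac{s-a}2\,I_s\le2D\sqrt{I_{a'}}\le\frac{4D\sqrt S}{s-a}.
\]
Hence $S\le8D\sqrt S$, that is, $S\le64D^2$. Let $a\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:converged}]
We use a Kantorovich potential in the way that Busemann functions are used to prove volume growth under nonnegative curvature. Write $I=I_T$, which we may assume positive. Fix $s>0$, and put $\sigma=\sqrt{2s}$.

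Reverse time at $T+s/2$ and run for time $s/2$. With the added drift in (F3), the endpoint has law $\mu_T$. Without it, the endpoint has law $\mu_{T+s}$. By (F1),
\begin{equation} \label{eq:tvlag}
\|\mu_T-\mu_{T+s}\|_{\TV}\le\tfrac12\sqrt{sI}.
\end{equation}

Let $(U,U')$ be a coupling of $\mu_T$ and $\pi$ that minimizes the mean of $D=|U-U'|$. By Kantorovich duality, there is a $1$-Lipschitz $f$ with $\mu_T(f)=0$ and $\pi(f)=\E D$. The process $Z$ in (F4) shows that $\mu_{T+s}(f)\le s\sqrt I$. Put $E=\{|f|\ge\sigma/2\}$ and $\beta=(P_s\1_E)^{1/2}$. By (F2), Chebyshev's inequality and \eqref{eq:tvlag},
\[
\E\beta(U)^2=\mu_{T+s}(E)\le4T/s+\tfrac12\sqrt{sI}.
\]

Write $f=f_0+f_1$, where $f_0$ is $f$ truncated to $[-\sigma/2,\sigma/2]$. By (F2),
\[
|\nabla P_sf|\le1,\qquad|\nabla P_sf_0|\le\tfrac12,\qquad|\nabla P_sf_1|\le\beta,
\]
and $\beta$ is $1/(2\sigma)$-Lipschitz. Put $\alpha=(\frac12-\beta(U))_+$. Integrating along the segment from $U$ to $U'$ gives
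\[
P_sf(U')-P_sf(U)\le D-\int_0^D\Big(\alpha-\frac r{2\sigma}\Big)_+dr\le D-\sigma\alpha^2\min(1,D/\sigma).
\]
The last step holds because the integral is concave in $D$ and equals $\sigma\alpha^2$ for $D\ge\sigma$. The left side has mean $\E D-\mu_{T+s}(f)$. Hence $\E[\alpha^2\min(1,D/\sigma)]\le s\sqrt I/\sigma$. Since $1\le8\alpha^2+8\beta(U)^2$,
\[
\E\min(1,D/\sigma)\le C\big(\sqrt{sI}+T/s\big).
\]
By (F2), $\|P_s(y,\cdot)-P_s(y',\cdot)\|_{\TV}\le|y-y'|/\sigma$. So the last display bounds $\|\mu_{T+s}-\pi\|_{\TV}$. Add \eqref{eq:tvlag} and take $s=T(TI)^{-1/3}$ to obtain the first statement.

For the second statement we use E.~Milman's theorem \cite{M09,M11}: if $\pi$ is log-concave, and every set $A$ with $\pi(A)\ge1/2$ satisfies $\pi(\mathrm{dist}(\cdot,A)>r)\le1/4$, then $\tau\le Cr^2$. If this condition fails for $A$ and $r$, then $\mu_T(A)\ge3/8$ and $\mu_T(\mathrm{dist}(\cdot,A)>r)\ge1/8$. The variance of $\mathrm{dist}(\cdot,A)$ under $\mu_T$ is then at least $3r^2/64$. By (F2) it is at most $2T$. So the condition holds with $r=7\sqrt T$.
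\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lipschitz}]
Write $I=I_a$, $\varepsilon=\kappa^3$ and $b=a+2\Delta$. Let $Z$ be the process in (F4), and put
\[
\xi=\frac{Z_a-Z_b}{2\Delta}=\frac1{2\Delta}\int_a^bw_s(Z_s)\,ds,\qquad\bar Z=\frac{Z_a+Z_b}2 .
\]
By (F4), $\W_2(\mu_a,\mu_b)\ge2\Delta(1-\varepsilon)\sqrt I$. Therefore $(1-2\varepsilon)I\le\|\xi\|^2\le I$, and
\begin{equation} \label{eq:straight}
\frac1{2\Delta}\int_a^b\|w_s(Z_s)-\xi\|^2\,ds=\frac1{2\Delta}\int_a^bI_s\,ds-\|\xi\|^2\le2\varepsilon I .
\end{equation}
The coupling $(Z_a,Z_b)$ is also nearly optimal. By duality for $\W_2$ \cite[Chapter 5]{V09}, there is a proper lower semicontinuous convex function $\psi$, with conjugate $\psi^*$, such that
\begin{equation} \label{eq:gap}
\E\big[\psi(Z_a)+\psi^*(Z_b)-\langle Z_a,Z_b\rangle\big]
=\tfrac12\big(\|Z_a-Z_b\|^2-\W_2^2(\mu_a,\mu_b)\big)\le4\varepsilon\Delta^2I .
\end{equation}

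Let $\prox=(\mathrm{Id}+\partial\psi)^{-1}$. We use an inequality of Carlier \cite{C23}:
\begin{equation} \label{eq:carlier}
\psi(y)+\psi^*(z)-\langle y,z\rangle\ge|y-\prox(y+z)|^2 .
\end{equation}
To see it, put $y'=\prox(y+z)$ and $z'=y+z-y'$, so that $z'\in\partial\psi(y')$. The subgradient inequalities for $\psi$ at $y'$ and for $\psi^*$ at $z'$ bound the left side from below by $-\langle y-y',z-z'\rangle=|y-y'|^2$.

Define $G(y)=(\prox(2y)-y)/\Delta$. The map $2\prox-\mathrm{Id}$ is $1$-Lipschitz, so $G$ is $(1/\Delta)$-Lipschitz. Since $\xi=(Z_a-\bar Z)/\Delta$, equations \eqref{eq:gap} and \eqref{eq:carlier} give $\|\xi-G(\bar Z)\|\le2\sqrt{\varepsilon I}\le2\kappa\sqrt I$.

Now let $|s-a-\Delta|\le\kappa\Delta$. We have
\[
Z_s-\bar Z=(a+\Delta-s)\xi-\int_a^s(w_r(Z_r)-\xi)\,dr .
\]
By \eqref{eq:straight}, $\|Z_s-\bar Z\|\le\kappa\Delta\sqrt I+2\Delta\sqrt{2\varepsilon I}\le4\kappa\Delta\sqrt I$. Hence
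\[
\|w_s(Z_s)-G(Z_s)\|\le\|w_s(Z_s)-\xi\|+6\kappa\sqrt I .
\]
The variables $Z_s$ and $X_s$ have the same law. Squaring and integrating, and using \eqref{eq:straight} again, gives the bound $8\varepsilon\Delta I+144\kappa^3\Delta I$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:free}]
Write $I=I_a$, which we may assume positive, and note that $\kappa\Delta=6\ell$. Take $G$ from Lemma \ref{lem:lipschitz}, and put
\[
e_t=\|w_t(X_t)-G(X_t)\|,\qquad g_t^2=\E\|\nabla w_t(X_t)\|_{\HS}^2 .
\]
Choose $s\in[a+\Delta-6\ell,a+\Delta]$ with $e_s^2\le152\kappa^2I$.

\emph{Step 1: the vector $w_t(X_t)$ does not turn.} Fix $t\in(s,s+6\ell]$, and let $m=(s+t)/2$. Reverse time at $m$. Let $Y$ be the value at time $(t-s)/2$ of the solution of \eqref{eq:sde} that starts at $X_m$ and is driven by the reversed Brownian motion $\hat B$, with no added drift. By (F3), the pair $(X_m,Y)$ has the same law as $(X_m,X_t)$. With the added drift the solution would end at $X_s$, so (F1) gives
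\[
\|Y-X_s\|\le2\int_s^m\sqrt{I_r}\,dr\le6\ell\sqrt I,
\qquad\text{and hence}\qquad
\|G(Y)-G(X_s)\|\le\kappa\sqrt I .
\]
Given $X_m$, the vectors $w_t(Y)$ and $w_t(X_t)$ have the same conditional mean. By (F2), applied to each coordinate, each of them is within $\sqrt{6\ell}\,g_t$ of that mean in $L^2$. (A similar combination of Bochner's formula with a Poincar\'e inequality for a gradient appears in \cite{K23}.) Now pass from $w_s(X_s)$ to $w_t(X_t)$ through $G(X_s)$, $G(Y)$ and $w_t(Y)$:
\[
\|w_s(X_s)-w_t(X_t)\|\le e_s+\kappa\sqrt I+e_t+2\sqrt{6\ell}\,g_t .
\]

\emph{Step 2: the derivative $J$ nearly fixes this vector.} Write $w=w_s(X_s)$. Lemma \ref{lem:dissipation} gives $\|J_{s,t}w-w_t(X_t)\|^2\le\kappa^3I$ and $\int_s^{s+6\ell}g_t^2\,dt\le\kappa^3I$. Lemma \ref{lem:lipschitz} gives $\int_s^{s+6\ell}e_t^2\,dt\le152\kappa^2I\cdot6\ell$. With Step 1, we obtain
\begin{equation} \label{eq:fixed}
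\frac1{6\ell}\int_s^{s+6\ell}\E|J_{s,t}w-w|^2\,dt\le C\kappa^2I,
\end{equation}
where $C$ does not depend on $\kappa$.

\emph{Step 3: free states are not rare.} Let $F$ be the event that $X_s$ is free. Off $F$, when $w\ne0$, inequality \eqref{eq:free} fails for $u=w/|w|$. So the Markov property and \eqref{eq:fixed} give $\E[|w|^2\1_{F^c}]\le1200^2C\kappa^2I$. Recall that $(1-\kappa^3)I\le\|w\|^2\le I$ and $\|w-G(X_s)\|\le13\kappa\sqrt I$. We may therefore fix a universal $\kappa$ so small that
\[
\E\big[|G(X_s)|^2\1_F\big]\ge I/4,\qquad\E|G(X_s)|^2\le2I .
\]
The gradient of $|G|^2$ has norm at most $2|G|/\Delta$. By (F2),
\[
\E|G(X_s)|^4\le4I^2+16sI/\Delta^2 .
\]
The Cauchy--Schwarz inequality gives $\Prob(F)\ge(I/4)^2/(4I^2+16sI/\Delta^2)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alarm}]
The other directions might cancel the contribution of the free direction $u$. We remove them by taking a mixed difference over four coupled paths, as in the decoupling of quadratic forms \cite{CTV06}.

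Number the five intervals from $0$ to $4$, and put $\rho=\sqrt\ell/400$. Consider two modifications of the drift.
\begin{itemize}
\item The first adds $\rho u/\ell$ during interval $1$. During interval $2$ it adds a drift of size $\rho/\ell$ that points toward the unmodified path, until the two paths meet. This is the coupling of \cite{ATW06}. The distance is at most $\rho$ at the start of interval $2$, and by convexity it then decreases at rate at least $\rho/\ell$. So the paths meet by the end of interval $2$.
\item The second adds $\rho u/\ell$ during interval $4$.
\end{itemize}
For $i,j\in\{0,1\}$, let $X^{ij}$ use the first modification if $i=1$ and the second if $j=1$. All four paths use the same Brownian motion. By (F1), each has a law within $1/400$ of that of $X=X^{00}$ in total variation.

For the path $X^{ij}$, the vector $A_1-A_0$ depends only on $i$; call it $U_i$. Because the paths meet in interval $2$, the vector $A_4-A_3$ depends only on $j$; call it $U_j'$. With $S^{ij}=\langle U_i,U_j'\rangle$,
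\begin{equation} \label{eq:rectangle}
S^{11}-S^{10}-S^{01}+S^{00}=\langle U_1-U_0,\;U_1'-U_0'\rangle .
\end{equation}

We show that both factors on the right are close to $\rho u/2$. Let $\mathcal I$ denote interval $1$. For $\lambda\in[0,1]$, add the drift $\lambda\rho u/\ell$ on $\mathcal I$. Let $J^\lambda$ be the derivative along the resulting path, and put $e^\lambda(r)=|J_{0,r}^\lambda u-u|$. Differentiating the path in $\lambda$ gives
\[
U_1-U_0=\frac\rho{\ell^2}\int_0^1\iint_{r,t\in\mathcal I,\;r<t}J_{r,t}^\lambda u\;dr\,dt\,d\lambda .
\]
Since $J_{0,t}^\lambda=J_{r,t}^\lambda J_{0,r}^\lambda$ and $J^\lambda_{r,t}$ is a contraction, $|J_{r,t}^\lambda u-u|\le e^\lambda(r)+e^\lambda(t)$. Each $e^\lambda(r)$ is the same functional, with values in $[0,2]$, of the corresponding path. So (F1) gives $\E e^\lambda(r)\le\E e^0(r)+1/200$. By \eqref{eq:free},
\[
\E\Big|U_1-U_0-\frac{\rho u}2\Big|\le\frac\rho\ell\int_{\mathcal I}\Big(\E e^0(r)+\frac1{200}\Big)dr\le\rho\Big(\frac6{1200}+\frac1{200}\Big)=\frac\rho{100}.
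\]
The same argument on interval $4$ gives the same bound for $U_1'-U_0'$.

With probability at least $0.8$, both factors are within $\rho/10$ of $\rho u/2$. Then \eqref{eq:rectangle} is at least $0.14\rho^2$, so some $|S^{ij}|$ is at least $0.035\rho^2>10^{-7}\ell$. One fixed pair $(i,j)$ has this property with probability at least $0.2$. Hence $S^{00}$ has it with probability at least $0.2-1/400>1/6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:batch}]
Let $b=2n\log K$ be the batch length. Let $Y_1,\dots,Y_K\in[0,1]$ be the values of one functional on the $K$ batches, with mean $\mu$, variance $v$ and average $\bar Y$. For $|\lambda|\le1$, define an operator on $L^2(\pi)$ by $\mathcal Tf(y)=\E_y[e^{\lambda Y}f(X_b)]$, where $Y$ is the functional evaluated on $[0,b]$. Its norm is at most $e$.

The moment generating function of the sum over $k$ alternate batches is $\langle1,(P_{b/2}\mathcal TP_{b/2})^k1\rangle_\pi$. The operator $P_{b/2}$ is within $e^{-b/(2\tau)}\le1/K$ of the projection onto constants. Therefore $P_{b/2}\mathcal TP_{b/2}$ has norm at most
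\[
\E e^{\lambda Y_1}+2e/K\le(1+2e^2/K)\,\E e^{\lambda Y_1}.
\]
So the moment generating function is at most a universal constant times its value for independent batches. Also $\E e^{\lambda(Y_1-\mu)}\le e^{\lambda^2v}$. Apply Chernoff's bound to the odd and even batches separately. With probability at least $1-Ce^{-z}$,
\[
|\bar Y-\mu|\le C\big(\sqrt{vz/K}+z/K\big).
\]
The same bound applies to $(Y_k-\mu)^2$, which has mean $v$ and variance at most $v$. It gives, with probability at least $1-Ce^{-z}$,
\[
v\le\frac2K\sum_k(Y_k-\mu)^2+\frac{Cz}K=2\hat v+2(\bar Y-\mu)^2+\frac{Cz}K,
\qquad\hat v=\frac1K\sum_k(Y_k-\bar Y)^2 .
\]
Together these yield $|\bar Y-\mu|\le C(\sqrt{\hat vz/K}+z/K)$. Indeed, the term $|\bar Y-\mu|\sqrt{z/K}$ can be absorbed when $z/K$ is small, and the bound is trivial otherwise.

For $1\le i<K$, let $y_i$ be an $(i/K)$-quantile of $\theta$ under $\pi$. Apply the bound to $Y_k=\hat F_k(y_i)$ and to $Y_k=\hat F_k(y_i-)$, with $z=C\log(K/\delta)$. In each case $\hat v\le\hat\sigma^2$. A union bound proves \eqref{eq:dkw} at these points. Monotonicity extends it to all $y$ at an additional cost of $1/K$.
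\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stationary}]
Put $U=A_{j+1}-A_j$ and $U'=A_{j+4}-A_{j+3}$. These vectors have the same law, with mean zero and covariance $\Gamma$, say. The average of $\langle u,X_t\rangle$ over a window has variance at most $(2\tau/\ell)\langle u,\Sigma u\rangle$. Hence $\Gamma\preceq(8\tau/\ell)\Sigma$.

The vectors $U$ and $U'$ depend on parts of the path separated by time $\ell$. So any function of $U$ has correlation at most $e^{-\ell/\tau}$ with any function of $U'$. Summing over pairs of coordinates,
\[
\E S_j^2=\sum_{i,k}\E[U_iU_kU_i'U_k']\le\|\Gamma\|_{\HS}^2+e^{-\ell/\tau}\,\E|U|^4 .
\]
Let $\bar x$ be the mean of $\pi$. Then $\pi(|x-\bar x|^2)\le d\tau$, and the Poincar\'e inequality gives $\Var_\pi(|x-\bar x|^2)\le4d\tau^2$. Thus $\E|U|^4\le16\,\pi(|x-\bar x|^4)\le80d^2\tau^2$. This proves the first bound.

For the second bound, shift the interval to $[0,n]$. Subtracting the reversed equation in (F3) from \eqref{eq:sde} gives the Lyons--Zheng decomposition \cite{LZ88},
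\[
\sqrt2\,(X_t-X_s)=(B_t-B_s)-(\hat B_{n-s}-\hat B_{n-t}).
\]
So the supremum of $|X_t-X_s|$ is at most $\sqrt2\,(\sup|B|+\sup|\hat B|)$. By Doob's inequality, its $L^2$ norm is at most $4\sqrt{2dn}$.
\end{proof}

\end{document}
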